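# A SHORT PROOF OF COVERAGE SEPARATION UNDER DIFFICULTY TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal prediction controls coverage on average, but that coverage can be spread unevenly over easy and hard inputs. The separation theorem for Difficulty-Calibrated Conformal Prediction (DC-CP) quantifies this under a scale model. The conditional coverage error of the unnormalized method is at least a multiple of the standard deviation of the scale, whereas that of DC-CP tends to zero. We prove the theorem under its original assumptions in two short steps, using only monotonicity, Markov's inequality and the fact that the mean minimizes squared error. The first step compares every difficulty level with one fixed quantile. The second bounds only over-coverage, so no convergence of scores or quantiles has to be established. The proof also gives a lower-bound constant at least as large as the original one and an explicit error bound for a fixed link.

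## 1 INTRODUCTION

Conformal prediction turns the errors of any predictor into prediction sets with a prescribed marginal coverage (Vovk et al., 2005). Weighted conformal prediction (WCP) preserves this guarantee under covariate shift (Tibshirani et al., 2019). A common threshold on the raw loss, however, covers easy inputs too often and hard inputs too rarely. The classical remedy divides the loss by an estimate of its scale (Papadopoulos et al., 2008; Lei et al., 2018).

DC-CP (Anonymous, 2026) obtains this estimate by applying a fitted one-dimensional link to a difficulty score from a source task. The main theorem of that paper (its Theorem 1, stated formally as its Theorem 3) separates WCP from DC-CP in conditional coverage error (CCE). The original proof has five steps. Four of them express the squared WCP error as a variance and bound it through a derivative estimate and an independent copy of the difficulty. The fifth carries a limit from the link to the score, then to its quantile, then to the conditional coverage, and finally to the CCE.

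Here, we show that both chains can be removed. Each half of the theorem follows by integrating a pointwise inequality. We add no assumption and use no result from the original paper or from the conformal literature.

## 2 METHODS

### 2.1 Weighted and difficulty-calibrated conformal prediction

Fix $\alpha\in(0,1)$ and write $p=1-\alpha$. Let $(X,Y_T)$ follow the test distribution, let $\ell=\ell_T(Y_T,\mu_T(X))\ge 0$ be the loss of the target predictor $\mu_T$, and let $D=D(X)$ be the difficulty score. We write $\|W\|=(\mathbb E[W^2])^{1/2}$ and $u_+=\max(u,0)$.

A *link* is a positive measurable function $h$ of the difficulty. Its population threshold and prediction set are

$$
q_h=\min\{t:\mathbb P(\ell\le t\,h(D))\ge p\},\qquad
C_h(x)=\{y:\ell_T(y,\mu_T(x))\le q_h\,h(D(x))\}. \tag{1}
$$

Its conditional coverage and conditional coverage error are

$$
K_h=\mathbb P\big(Y_T\in C_h(X)\mid D\big),\qquad \mathrm{CCE}(h)=\|K_h-p\|. \tag{2}
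$$

WCP is the case $h\equiv1$, whose threshold we call $q$. DC-CP uses a link $h_n$ fitted on an independent tune sample of size $n$. That sample is held fixed in $\mathbb P$, $\mathbb E$ and $\|\cdot\|$, and its own law is written $\mathbb P_{\rm tune}$. As in the original theorem, thresholds are population quantiles under the test distribution, so importance weights no longer appear.

### 2.2 Coverage under difficulty transfer

The Difficulty Transfer Hypothesis (DTH) states that $\ell=g(D)Z$ for a positive function $g$ and a variable $Z$ independent of $X$. Put $G=g(D)$, let $F$ be the distribution function of $Z$, and let $z=\min\{u:F(u)\ge p\}$. By independence, any threshold $t$ has conditional coverage

$$
\mathbb P\big(\ell\le t\,h(D)\mid D\big)=F\big(t\,h(D)/G\big). \tag{3}
$$

**Theorem 1** (CCE separation; informal; Anonymous, 2026)**.** *Under DTH and regularity conditions on $F$ and $g$, the CCE of WCP is at least a positive constant times $\sqrt{\operatorname{Var}(G)}$. The CCE of DC-CP tends to zero if $h_n$ approaches a constant multiple of $g$.*

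The formal statement and its proof are in Section 4.1.

### 2.3 Why a shorter proof works

For WCP, the nominal level is itself a value of $F$, namely $p=F(z)$. The coverage error $F(q/G)-p$ is therefore an increment of $F$, which a lower bound on the density controls directly.

For DC-CP, call a threshold *valid* if its marginal coverage is at least $p$. Because $q_h$ is valid, its average under-coverage is at most its average over-coverage. Because $q_h$ is the smallest valid threshold, it over-covers no more than any other valid threshold. It is thus enough to exhibit one valid threshold that over-covers only slightly.

## 3 RELATED WORK

The squared CCE is the mean squared conditional error of Kiyani et al. (2024), with conditioning on $D$ in place of $X$. Exact conditional validity of scores that are independent of the input is studied by Dewolf et al. (2023) and Laplante (2026). For estimated scores, Lei et al. (2018) and Sesia & Candès (2020) derive asymptotic conditional coverage from convergence of the prediction band to an oracle band. Discarding a small set of inputs by Markov's inequality, as we do, is standard in such arguments. For a scale model indexed by leverage, Fadnavis (2026) gives a related separation through threshold convergence and the mean value theorem.

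The closest precedent for our second step is Proposition 3 of Isaev et al. (2026). It uses the nesting of prediction sets to bound the $L^1$ coverage error of conformalized quantile regression without localizing the threshold. That result assumes globally Lipschitz conditional distribution functions. The present theorem allows atoms and unbounded densities, which we accommodate by comparing with a slightly inflated valid threshold. Controlling an $L^1$ distance by a positive part is the device behind Scheffé's lemma (Scheffé, 1947), and the balance between over- and under-coverage is also noted by Laplante (2026). Our contribution is the short proof of the full separation theorem assembled from these elementary ideas.

## 4 RESULTS

### 4.1 Main result: formal statement and proof of Theorem 1

The assumptions below are those of Anonymous (2026, Theorem 3), except that $g$ need not be continuous.

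**Theorem 2** (CCE separation under DTH)**.** *Suppose that:*

**(A1)** *DTH holds with $g$ measurable, $a:=\inf g>0$ and $b:=\sup g<\infty$.*

**(A2)** *The WCP threshold satisfies $q>0$, and $F$ has a density bounded below by $m>0$ on $I=[q/b,\,q/a]$. Also, $F$ is continuous and strictly increasing at $z$.*

**(A3)** *For some $c>0$, $\;\|\log(h_n(D)/(cG))\|\to0$ in $\mathbb P_{\rm tune}$-probability.*

*Then*

$$
\mathrm{CCE}(\mathrm{WCP})\;\ge\;\frac{mz}{b}\sqrt{\operatorname{Var}(G)}\;\ge\;\frac{mq}{b^2}\sqrt{\operatorname{Var}(G)}, \tag{4}
$$

*and $\mathrm{CCE}(h_n)\to0$ in $\mathbb P_{\rm tune}$-probability.*

The last constant in (4) is the original constant $\kappa_g m$.

*Proof.* Continuity at $z$ gives $F(z)=p$.

**Step 1 (WCP: comparison with $z$).**
Since $Z=\ell/G\ge0$, we have $aZ\le\ell\le bZ$. Taking $p$-quantiles gives $az\le q\le bz$, that is, $z\in I$. Since $q/G\in I$ as well, integrating the density between these two points gives

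$$
\big|F(q/G)-F(z)\big|\;\ge\;m\Big|\frac qG-z\Big|\;\ge\;\frac{mz}{b}\Big|G-\frac qz\Big|.
$$

By (3), the norm of the left side is $\mathrm{CCE}(\mathrm{WCP})$. Now (4) follows from $\|G-q/z\|^2\ge\operatorname{Var}(G)$ and $z\ge q/b>0$.

**Step 2 (DC-CP: one valid threshold).**
For $\varepsilon>0$, put $\omega(\varepsilon)=F(e^{\varepsilon}z)-p$. By (A2), this is positive and decreases to $0$ as $\varepsilon\downarrow0$. Let $h$ be any link for which $R=h(D)/(cG)$ satisfies

$$
\|\log R\|^2\le\varepsilon^2\,\omega(\varepsilon). \tag{5}
$$

By Markov's inequality, the event $B=\{|\log R|>\varepsilon\}$ has probability at most $\omega(\varepsilon)$.

By (3), the threshold $t=e^{2\varepsilon}z/c$ has conditional coverage $U=F(e^{2\varepsilon}zR)$. This lies in $[F(e^{\varepsilon}z),F(e^{3\varepsilon}z)]$ outside $B$ and in $[0,1]$ on $B$, so

$$
p+\omega(\varepsilon)-\mathbf 1_B\;\le\;U\;\le\;p+\omega(3\varepsilon)+\mathbf 1_B .
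$$

The left inequality gives $\mathbb E[U]\ge p$. Hence $q_h\le t$ by (1), and so $K_h\le U$. We also have $\mathbb E[K_h]\ge p$ by (1). Using $|u|=2u_+-u$ and then the right inequality,

$$
\mathrm{CCE}(h)^2\;\le\;\mathbb E|K_h-p|\;\le\;2\,\mathbb E(K_h-p)_+\;\le\;2\big(\omega(3\varepsilon)+\mathbb P(B)\big)\;\le\;4\,\omega(3\varepsilon). \tag{6}
$$

For each fixed $\varepsilon$, (A3) shows that $h_n$ satisfies (5) with $\mathbb P_{\rm tune}$-probability tending to one. Since $\omega(3\varepsilon)$ can be made arbitrarily small, $\mathrm{CCE}(h_n)\to0$ in probability. ∎

The original informal statement also records the limits of the DC-CP threshold and score. The proof above does not need them, and Appendix A recovers them in a few lines.

### 4.2 Comparison with the original proof

The only earlier proof of the full theorem that we know of is in Section B.4 of Anonymous (2026). Table 1 lists its ingredients, apart from the coverage formula (3), which both proofs use.

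Table 1: Ingredients of the original proof and their replacements.

| Original step | Ingredient | In Section 4.1 |
|---|---|---|
| 1, 4 | $\ell$ has no atom at $q$, so WCP coverage has mean exactly $p$ and its squared CCE is a variance | replaced by $az\le q\le bz$ |
| 2, 3 | derivative bound for $u\mapsto F(q/u)$ and the mean value theorem | density bound applied directly |
| 3 | independent copy of $D$ and the pairwise variance identity | the mean minimizes squared error |
| 5 | convergence of the normalized score | not needed |
| 5 | convergence of quantiles under convergence in law | one trial threshold, on one side |
| 5 | continuous mapping and bounded convergence | not needed |

The limits in the original fifth step involve the tune sample and the test point together. Here the implication from (5) to (6) concerns a single fixed link, and the tune sample enters only at the end. The proof also never differentiates $F$, which under (A2) need only be differentiable almost everywhere on $I$.

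## 5 DISCUSSION AND CONCLUSION

Both halves of the separation come from order properties of quantiles. The lower bound holds because the noise quantile $z$ lies in the interval where the density is controlled. The convergence holds because the conformal threshold is the smallest valid one. Of (A2), the convergence uses only that $z>0$, that $F(z)=p$, and that $F>p$ to the right of $z$.

Two limitations remain.

(i) *The result concerns population thresholds.* Like the original theorem, it does not account for a finite calibration set or for estimated importance weights.

(ii) *The explicit bound is not optimized.* Inequality (6) passes through an $L^1$ error and assumes no upper bound on the density. We make no claim that it gives a sharp rate for smooth $F$.

## A LIMITS OF THE THRESHOLD AND THE SCORE

This appendix proves the remaining assertions that accompany the original informal theorem. Its formula $F(q/g(d))$ for the WCP coverage is (3) with $h\equiv1$ and $t=q$.

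**Corollary 3** (Threshold and score limits)**.** *Under (A1)–(A3), $q_{h_n}\to z/c$ in $\mathbb P_{\rm tune}$-probability, and $\ell/h_n(D)\to Z/c$ in probability jointly over the tune sample and the test point. For the exact link $h=cg$, we have $q_h=z/c$ and $K_h=p$.*

*Proof.* Fix $\varepsilon>0$, and let $R_n$ and $B_n$ be the ratio and event of Step 2 for $h=h_n$. By (A3) and Markov's inequality, $\mathbb P(B_n)\to0$ in $\mathbb P_{\rm tune}$-probability.

The threshold $e^{-2\varepsilon}z/c$ has marginal coverage at most $F(e^{-\varepsilon}z)+\mathbb P(B_n)$, and $F(e^{-\varepsilon}z)<p$ by the definition of $z$. Together with Step 2, this gives

$$
e^{-2\varepsilon}z/c\;<\;q_{h_n}\;\le\;e^{2\varepsilon}z/c
$$

with $\mathbb P_{\rm tune}$-probability tending to one, which proves the first limit.

Since $\mathbb P(B_n)\le1$, its average over the tune sample also tends to zero. Thus $R_n\to1$ in joint probability, and $\ell/h_n(D)=Z/(cR_n)\to Z/c$.

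If $h=cg$, the score equals $Z/c$. Hence $q_h=z/c$, and (3) gives $K_h=F(z)=p$. ∎
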